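\documentclass[twoside]{article}
\usepackage{a4,times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assume}[theorem]{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\LL}{\mathbb{L}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\HH}{\mathsf{H}}
\newcommand{\dd}{\mathfrak{d}}
\newcommand{\var}{\operatorname{var}}
\newcommand{\cov}{\operatorname{cov}}
\newcommand{\re}{\operatorname{Re}}

\title{Estimation of supOU processes and the supOU stochastic volatility
model without moment or memory conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

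\noindent{\small\textbf{Summary:}
We construct a generalized method of moments (GMM) estimator for supOU
processes, integrated supOU processes and the supOU stochastic volatility
model which needs only the integrability conditions under which these
models exist. Whenever the underlying L\'evy process has jumps, the law of
three consecutive observations determines the whole generating quadruple,
and our estimator of the quadruple is strongly consistent without any
parametric assumption. If the mean reversion parameter is Gamma
distributed, or follows another regular family, the estimator of its
parameters is asymptotically normal at rate $\sqrt N$. This holds however
long the memory and however heavy the tails, with the L\'evy process left
unspecified.

\smallskip\noindent
AMS subject classification: Primary: 62M09, 62M10; Secondary: 60F05, 60G51,
62G05.}

\section{Introduction}

A L\'evy-driven Ornstein--Uhlenbeck (OU) process forgets its past at a
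single exponential rate. If every jump of the driving L\'evy process $L$
gets its own rate, drawn from a distribution $\pi$, one obtains the
superposition of OU processes (supOU process) of \citet{BN01}. Its tails are
governed by $L$ and its memory by $\pi$. It exists as soon as $L$ has a
logarithmic moment and the inverse rate has a finite mean, so both very heavy
tails and very long memory are possible. \citet{BNS13} use positive supOU
processes as the volatility in a stochastic volatility (SV) model.

The estimation theory covers a much smaller class. \citet{STW} take $\pi$ to
be a Gamma distribution with shape $\alpha_\pi$ and $L$ to have finite
variance. Their Theorem 3.1 states that the GMM estimator of the two
parameters of $\pi$ and of the mean and variance of $L_1$ is consistent on a
compact parameter set, provided that the moment function identifies them.
They verify this proviso for supOU processes. For the other two models they
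identify the parameters only from infinitely many lags, and they leave the
limit distribution open. \citet{CS19} prove asymptotic normality under
moments of order greater than four and a lower bound on $\alpha_\pi$ which
excludes long memory. \citet{MV25} treat graph supOU processes, again with
finite moments and with a central limit theorem for short memory. Such
restrictions are natural for polynomial moments, since under long memory or
infinite variance already the sample mean has nonstandard limits
\citep{GLT19,GLT20}. Characteristic functions have been used for parametric
OU type SV models \citep{TLB11}, for the marginal parameters of
superpositions \citep{T16} and for stable moving averages \citep{LP20}.

In this paper we replace the polynomial moments by bounded ones and obtain
the following for all three models.
\begin{itemize}
\item Strong consistency holds without moment assumptions, without a
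parametric form of $\pi$, without compactness and without an identification
hypothesis. It covers $\pi$ and the entire law of $L_1$
(Theorem~\ref{th:cons}). We only need that $L$ has jumps, and Gaussian supOU
processes are included when $\pi$ is a Gamma distribution.
\item In regular families for $\pi$, the same estimator is asymptotically
normal at rate $\sqrt N$ with a positive definite covariance matrix, under no
further condition on tails or memory (Theorem~\ref{th:clt}). This includes
every $\alpha_\pi>1$ and yields a test for long memory.
\end{itemize}

Two observations make this possible. First, a slowly varying component of the
process cancels in the ratio of two values of the joint Fourier or Laplace
transform whose arguments have the same sum. We show that such ratios can
always be estimated at rate $\sqrt N$ in an $L^2$ sense. Second, the logarithm
of each ratio is a multiplicative convolution of the exponent of $L$ with a
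finite measure depending only on $\pi$, so $L$ can be eliminated by comparing
two ratios. This elimination is modelled on the cross-relation method of
blind channel identification \citep{XLTK}. The convolution structure was used
by \citet{BPW19} for moving averages with a known kernel. GMM with a continuum
of conditions is due to \citet{CF00}, and for penalization on noncompact
parameter spaces see \citet{CP12}.

Section~2 recalls the models. Section~3 introduces the estimator and contains
the theorems and their proofs. Section~4 discusses examples, and Section~5
concludes.

\section{Review of supOU processes}

\subsection{The three models}

We write $a>0$ for the rate of mean reversion, which is $-A$ in \citet{STW},
and throughout
\[
\theta:=e^{-a}.
\]
Let $\M$ be the space of signed measures $\kappa$ on $(0,\infty)$ with
$\|\kappa\|_*:=\int(1+a^{-1})\,|\kappa|(da)<\infty$, and let $\M_1$ be the set
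of probability measures in $\M$. Let $\Lambda$ be a L\'evy basis on
$(0,\infty)\times\R$ with generating quadruple $(\gamma,\Sigma,\nu,\pi)$. Thus
$\Lambda$ is independently scattered, and the cumulant function of
$\Lambda(E)$ is $(\pi\otimes\mathrm{Leb})(E)$ times that of $L_1$, where $L$ is
a L\'evy process with triplet $(\gamma,\Sigma,\nu)$. We always assume
\begin{equation}\label{exist}
\int_{|x|>1}\log|x|\,\nu(dx)<\infty,\qquad \pi\in\M_1 .
\end{equation}
Under these conditions the supOU process
\[
X_t=\int_0^\infty\int_{-\infty}^te^{-a(t-s)}\Lambda(da,ds)
\]
is well defined and stationary \citep{BN01,FK07}. After rescaling time, the
sampling interval is $1$. We observe one of the following sequences.
\begin{itemize}
\item[(O)] The supOU process $X_n$.
\item[(I)] The integrated supOU process $V_n=\int_{n-1}^nX_t\,dt$, where $L$
is a subordinator with drift $\gamma_0\ge0$.
\item[(S)] The log-returns $Y_n=\sqrt{V_n}\,\varepsilon_n$ of the supOU SV
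model, with $V$ as in (I) and i.i.d.\ standard normal $\varepsilon_n$
independent of $\Lambda$.
\end{itemize}
Each sequence is a shift-equivariant function of an i.i.d.\ sequence and hence
ergodic. Put $Z_n=X_n$ in case (O) and $Z_n=V_n$ otherwise. Then
$Z_n=\iint k_a(n-s)\Lambda(da,ds)$ with $k_a(t)=e^{-at}1_{\{t\ge0\}}$ and
$k_a(t)=\int_{t-1}^te^{-ar}1_{\{r\ge0\}}dr$, respectively. In all cases
\begin{equation}\label{kernel}
0\le k_a\le1,\qquad k_a(t)=0\quad(t<0),\qquad
k_a(t)=k_a(1)e^{-a(t-1)}\quad(t\ge1).
\end{equation}
Moreover $k_a(t)$ is continuous in $a$, and it tends to $0$ as $a\to\infty$ if
$t\ne0$.

\subsection{Fourier and Laplace transforms}

Let $\iota=i$ in case (O) and $\iota=-1$ in cases (I) and (S). Put
$\varphi(y)=\log\E e^{\iota yL_1}$. In cases (I) and (S), all arguments of
transforms are nonnegative. Define
\[
\omega(z)=z+\int_{|x|>1}(1\wedge|x|z)\,\nu(dx),\qquad z\ge0 .
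\]
This function is increasing and concave, and
$\int_0^1\omega(z)\,dz/z<\infty$ by \eqref{exist}. The part of $\varphi$ which
does not come from jumps with $|x|>1$ is locally Lipschitz. Hence, for $y,z$
in a bounded set,
\begin{equation}\label{modulus}
|\varphi(y+z)-\varphi(y)|\le C\omega(|z|),\qquad|\varphi(z)|\le C\omega(|z|).
\end{equation}
Here and below $C$ is a constant which may change from line to line. The
function $K(y)=\int_0^1\varphi(yr)\,dr/r$ is therefore continuous, with
$K(0)=0$ and $yK'(y)=\varphi(y)$ for $y\neq0$.

Fix an integer $m\ge2$. For $u=(u_0,\dots,u_m)$ we use, in the three cases,
the bounded functions
\[
f_n(u)=e^{i\sum_ju_jX_{n+j}},\qquad f_n(u)=e^{-\sum_ju_jV_{n+j}},\qquad
f_n(u)=\prod_{j=0}^m\cos\big(\sqrt{2u_j}\,Y_{n+j}\big).
\]
The conditional expectation of the third one given $\Lambda$ is the second
one. Let $k_{a,u}(t)=\sum_ju_jk_a(t+j)$. The cumulant formula for integrals
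with respect to $\Lambda$ \citep{RR89} gives
$\Phi(u):=\E f_n(u)=e^{\psi(u)}$, where $\psi=\psi_{\varphi,\pi}$ is
\begin{equation}\label{psi}
\begin{split}
\psi(u)&=\iint\varphi(k_{a,u}(t))\,dt\,\pi(da)\\
&=\int\Big\{\int_{-m}^1\varphi(k_{a,u}(t))\,dt
+a^{-1}K(k_{a,u}(1))\Big\}\pi(da).
\end{split}
\end{equation}

\section{Moment based estimation under a general mean reversion distribution}

\subsection{The moment conditions and the estimator}

In case (O), let
\[
P=\Big\{p\in\R^{m+1}:\ \sum_{j=0}^mp_j=1,\ \sum_{j=1}^m|p_j|\le1\Big\}.
\]
In cases (I) and (S), let $P$ be the subset on which all $p_j\ge0$. Put
$U=\{sp:0\le s\le3,\ p\in P\}$. For $u=sp$, let $u^\circ=(s,0,\dots,0)$ and
\[
D(u)=\log|\Phi(u)|-\log|\Phi(u^\circ)| .
\]

For $p\in P$, the number $b=\sum_jp_j\theta^j$ satisfies
$|1-b|\le1-\theta^m$. Consequently
\begin{equation}\label{b}
0<b\le2,\qquad \ell:=-a^{-1}\log b\in[-m,m].
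\end{equation}
By \eqref{kernel}, $k_{a,p}(t)=bk_a(t)$ for $t\ge1$, and this equals
$k_a(t+\ell)$ for $t\ge m+1$. For $\kappa\in\M$, define a signed measure
$H_{\kappa,p}$ on $[0,3]$ by
\begin{equation}\label{H}
\int g\,dH_{\kappa,p}=\int\Big\{\int_{-m}^{m+1}g(|k_{a,p}(t)|)\,dt
-\int_0^{m+1+\ell}g(k_a(t))\,dt\Big\}\kappa(da).
\end{equation}
Its total variation is at most $(4m+2)\|\kappa\|_*$. If $|g|\le C\omega$, both
inner integrals may be extended to $\R$, because the added parts cancel. The
operators
\[
(\HH_{\kappa,p}g)(s)=\int g(sr)\,H_{\kappa,p}(dr)
\]
commute with one another by Fubini's theorem. Put
$D_\kappa(sp)=(\HH_{\kappa,p}\re\varphi)(s)$. Since $\re\varphi$ is even in
case (O), formula \eqref{psi} shows that $D=D_\pi$ in all cases.

For $h\in C(U)$ and $(s,p,q)\in[0,1]\times P\times P$, let
\[
(T[h]\kappa)(s,p,q)=\int h(srp)\,H_{\kappa,q}(dr)
-\int h(srq)\,H_{\kappa,p}(dr).
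\]
This function is continuous, it is bilinear in $(h,\kappa)$, and
\begin{equation}\label{Tbound}
\sup|T[h]\kappa|\le C\,\|\kappa\|_*\sup_U|h| .
\end{equation}
We regard it as an element of $\LL=L^2([0,1]\times P\times P)$, with the
uniform distribution and norm $\|\cdot\|$. Write $T=T[D]$. Commutativity gives
\begin{equation}\label{cross}
T[D_\kappa]\pi=-T\kappa\quad(\kappa\in\M),\qquad\text{and in particular}
\qquad T\pi=0 .
\end{equation}
The equations $T\pi=0$ are our moment conditions. They involve only $\pi$ and
the expectations of the $f_n(u)$.

Given $N+m$ observations, let
\[
\Phi_N=\frac1N\sum_{n=1}^Nf_n,\qquad
D_N(u)=\log|\Phi_N(u)|-\log|\Phi_N(u^\circ)|,\qquad T_N=T[D_N],
\]
where $D_N:=0$ if $\Phi_N$ has a zero in $U$. Let $\PP\subset\M_1$ be any set
containing $\pi$, for instance $\M_1$ itself. The estimator $\hat\pi_N$
minimizes
\begin{equation}\label{crit}
\|T_N\bar\kappa\|^2+N^{-3/4}\|\bar\kappa\|_*,\qquad
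\bar\kappa:=\frac{\kappa}{\int e^{-a}\kappa(da)},
\end{equation}
over $\kappa\in\PP$, up to an error $N^{-2}$. For $\PP=\M_1$ this is a convex
quadratic problem in $\bar\kappa$. The estimator $\hat\varphi_N$ then minimizes
\begin{equation}\label{crit2}
\int\big|\Phi_N(u)-\exp\psi_{\tilde\varphi,\hat\pi_N}(u)\big|^2e^{-|u|^2}du
\end{equation}
up to an error $N^{-1}$. In case (O), the integral is over $\R^{m+1}$ and
$\tilde\varphi$ ranges over the exponents of all L\'evy processes with a
logarithmic moment. In cases (I) and (S), we use $[0,\infty)^{m+1}$ and
subordinators. The approximate minimizers are taken to be measurable.

\begin{assume}\label{ass}
Either $\nu\ne0$, or we are in case (O) with $\nu=0$, $\Sigma>0$, $m\ge3$ and
$\PP$ is the family of Gamma distributions with shape greater than $1$.
\end{assume}

In cases (I) and (S) this only says that the volatility is not constant. For a
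Gaussian supOU process some restriction on $\PP$ is unavoidable, because the
law of $m+1$ consecutive observations depends on $\pi$ through finitely many
integrals.

\subsection{Consistency and asymptotic normality}

The proofs in this section use two ingredients, which are established
independently in Sections~\ref{sec:id} and \ref{sec:fl}. One is that the
kernel of $T$ is spanned by $\pi$ if $\nu\neq0$. The other is a limit theorem
for $T_N\pi$.

\begin{theorem}[Consistency]\label{th:cons}
Consider any of the cases (O), (I), (S) under \eqref{exist} and
Assumption~\ref{ass}. Then, almost surely,
\begin{itemize}
\item[a)] $(1+a^{-1})\hat\pi_N(da)\to(1+a^{-1})\pi(da)$ weakly, and in
particular $\hat\pi_N\to\pi$ weakly;
\item[b)] the infinitely divisible law with exponent $\hat\varphi_N$ converges
weakly to the law of $L_1$.
\end{itemize}
\end{theorem}

\begin{proof}
We argue pathwise, on the event where Proposition~\ref{prop:fl} a) and b)
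hold.

a) Let $\kappa_N$ be $\hat\pi_N$ normalized as in \eqref{crit}. Since
$N^{3/4}\|T_N\pi\|^2\to0$, comparison with $\pi$ in \eqref{crit} gives
\begin{equation}\label{compare}
\|T_N\kappa_N\|\to0,\qquad\limsup_N\|\kappa_N\|_*\le\|\bar\pi\|_* .
\end{equation}
By \eqref{Tbound} and $\sup_U|D_N-D|\to0$, also $\|T\kappa_N\|\to0$.

Take a subsequence along which $(1+a^{-1})\kappa_N$ converges vaguely on
$(0,\infty)$, and write the limit as $(1+a^{-1})\kappa$ with $\kappa\in\M$.
Then $\int g\,d\kappa_N\to\int g\,d\kappa$ for every bounded continuous $g$
which vanishes at $+\infty$, because $g/(1+a^{-1})$ vanishes at both ends of
$(0,\infty)$. This applies to $e^{-a}$. It also applies to
$a\mapsto(T\delta_a)(s,p,q)$, by \eqref{H}, $D(0)=0$ and dominated
convergence. Hence $\int e^{-a}\kappa(da)=1$ and $T\kappa=0$.

If $\nu\ne0$, Propositions~\ref{prop:idI} and \ref{prop:idO} give
$\kappa=\bar\pi$. In the Gaussian case, $\kappa$ is a nonzero vague limit of
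bounded multiples of Gamma laws with shape greater than $1$. It is thus a
multiple of a Gamma law or of a point mass, and Proposition~\ref{prop:idG}
gives $\kappa=\bar\pi$. So the whole sequence converges vaguely. By
\eqref{compare} no mass is lost, and the convergence is weak. Dividing by the
total mass of $\kappa_N$ proves a).

b) By a) and \eqref{psi}, $\psi_{\varphi,\hat\pi_N}\to\psi$ pointwise. Thus
\eqref{crit2} tends to $0$ at $\varphi$, and hence at $\hat\varphi_N$. Put
$\psi_N=\psi_{\hat\varphi_N,\hat\pi_N}$. Every subsequence has a further
subsequence along which $e^{\psi_N}\to\Phi$ almost everywhere, and we work
along it. In case (O), the continuity theorem gives $\psi_N\to\psi$
everywhere. In the other cases, monotonicity gives this on the open orthant.

Let $K_N$ and $(\gamma_N,\Sigma_N,\nu_N)$ belong to $\hat\varphi_N$. In case
(O) we have $\psi_N(1,0,\dots,0)=K_N(1)\int a^{-1}\hat\pi_N(da)$, so $K_N(1)$
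is bounded. For some $c>0$,
\begin{align*}
-\re K_N(1)&\ge c\Big(\Sigma_N+\int\log(1+x^2)\,\nu_N(dx)\Big),\\
|\operatorname{Im}K_N(1)-\gamma_N|&\le C\int(1\wedge x^2)\,\nu_N(dx).
\end{align*}
In cases (I) and (S) we have
$|\psi_N(u)|\ge\int a^{-1}|K_N(k_{a,u}(1))|\,\hat\pi_N(da)$. As
$(\hat\pi_N)$ is tight, $K_N(y_0)$ is bounded for some $y_0>0$, and
\[
-K_N(y_0)\ge\gamma_{0,N}\,y_0+\int\log(1+xy_0)\,\nu_N(dx).
\]
In all cases the estimated laws of $L_1$ are therefore tight, and each limit
point has a logarithmic moment by Fatou's lemma.

Let $\hat\varphi_N\to\tilde\varphi$ locally uniformly along a further
subsequence. Insert $K_N(y)-K_N(y/2)=\int_{1/2}^1\hat\varphi_N(yr)\,dr/r$ into
\eqref{psi} and use a). This gives
\[
\psi(u)-\psi(u/2)=\lim\big(\psi_N(u)-\psi_N(u/2)\big)
=\psi_{\tilde\varphi,\pi}(u)-\psi_{\tilde\varphi,\pi}(u/2).
\]
Summing over $u,u/2,u/4,\dots$ yields $\psi_{\tilde\varphi,\pi}=\psi$. In case
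(O) this forces $\tilde K=K$, so $\tilde\varphi=\varphi$. In cases (I) and
(S), Lemma~\ref{lem:inj} shows that the L\'evy measures agree, and then
\eqref{psi} shows that the drifts agree.
\end{proof}

\begin{definition}
A family $\{\pi_\vartheta:\vartheta\in\Theta\}\subset\M_1$ with
$\Theta\subset\R^d$ is regular at an interior point $\vartheta_0$ if
\begin{itemize}
\item weak convergence $\pi_{\vartheta_n}\to\pi_{\vartheta_0}$ implies
$\vartheta_n\to\vartheta_0$, and
\item $\vartheta\mapsto\pi_\vartheta$ is differentiable at $\vartheta_0$ in
the norm $\|\cdot\|_*$, with injective derivative $\dot\pi:\R^d\to\M$.
\end{itemize}
\end{definition}

\begin{theorem}[Asymptotic normality]\label{th:clt}
In the setting of Theorem~\ref{th:cons}, let $\PP=\{\pi_\vartheta\}$ be
regular at $\vartheta_0$, where $\pi=\pi_{\vartheta_0}$. Write
$\hat\pi_N=\pi_{\hat\vartheta_N}$ and $\Gamma=T\dot\pi:\R^d\to\LL$. Then
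$\hat\vartheta_N\to\vartheta_0$ almost surely, $\Gamma$ is injective, and
\begin{equation}\label{expansion}
\sqrt N(\hat\vartheta_N-\vartheta_0)
=-(\Gamma^*\Gamma)^{-1}\Gamma^*\sqrt N\,T_N\pi+o_P(1)
\ \xrightarrow{\ d\ }\ \mathcal N(0,\Omega)
\end{equation}
with a positive definite matrix $\Omega$.
\end{theorem}

\begin{proof}
Consistency follows from Theorem~\ref{th:cons}. If $\Gamma v=0$, then
$\dot\pi v$ is a multiple of $\pi$ by Section~\ref{sec:id}. Its total mass is
$0$, so $v=0$.

\emph{The expansion.} We follow the argument of \citet{PP89}. Let
$c=\int e^{-a}\pi(da)$. By differentiability, $T\pi=0$ and \eqref{Tbound},
\[
c\,T_N\bar\pi_{\vartheta_0+h_N}=T_N\pi+\Gamma h_N+o_P(|h_N|)
\]
whenever $h_N\to0$ in probability. The penalty in \eqref{crit} changes by
$O_P(N^{-3/4}|h_N|)$. For $\hat h=\hat\vartheta_N-\vartheta_0$, comparison
with $\vartheta_0$ gives
\[
\|\Gamma\hat h\|\le2\|T_N\pi\|+o_P(|\hat h|)
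+O_P(N^{-3/8}|\hat h|^{1/2})+N^{-1}.
\]
Since $\|T_N\pi\|=O_P(N^{-1/2})$ by Proposition~\ref{prop:fl} c), we get
$\hat h=O_P(N^{-1/2})$. Now compare with $\vartheta_0+h^*$, where
$h^*=-(\Gamma^*\Gamma)^{-1}\Gamma^*T_N\pi$. As $T_N\pi+\Gamma h^*$ is
orthogonal to the range of $\Gamma$,
\[
\|\Gamma(\hat h-h^*)\|^2
=\|T_N\pi+\Gamma\hat h\|^2-\|T_N\pi+\Gamma h^*\|^2\le o_P(N^{-1}).
\]
Together with Proposition~\ref{prop:fl} c), this proves \eqref{expansion}.

\emph{Positive definiteness.} Fix $v\ne0$. The functional
$\mathcal L(h)=-v^\top(\Gamma^*\Gamma)^{-1}\Gamma^*T[h]\pi$ is bounded on
$C(U)$, so it is given by a finite signed measure. Put
$\chi_n=\mathcal L(\re F_n)$ with $F_n$ from \eqref{F}. By
Proposition~\ref{prop:fl} c),
$v^\top\Omega v=\lim N^{-1}\var(\sum_{n\le N}\chi_n)$. Suppose that this limit
is $0$.

Let $\Xi$ be a square integrable function of the restriction of $\Lambda$ to
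the times $(-1,0]$. Its shifts $\Xi_j$ are i.i.d., so
$N^{-1}\cov(\sum_{n\le N}\chi_n,\sum_{j\le N}\Xi_j)\to0$ by the
Cauchy--Schwarz inequality. Hence $\sum_{n\in\mathbb Z}\cov(\chi_n,\Xi)=0$
whenever this series converges absolutely.

Fix a Borel set $E\subset(0,\infty)$. First let $\Xi$ count the jumps in
$(-1,0]$ with rate in $E$ and size $|x|>\epsilon$. The Mecke formula gives
\[
\sum_n\cov\Big(\frac{f_n(u)}{\Phi(u)},\Xi\Big)
=\int_E\int_\R\int_{|x|>\epsilon}\big(e^{\iota xk_{a,u}(t)}-1\big)
\nu(dx)\,dt\,\pi(da),
\]
and the sum of the absolute values is bounded on $U$.

If $\Sigma>0$, let $\Lambda^G$ be the Gaussian part of $\Lambda$. Let $(g_j)$
be an orthonormal basis of $L^2(E\times(-1,0],\Sigma\,\pi\otimes\mathrm{Leb})$
and take $\Xi=(\int g_j\,d\Lambda^G)^2$. The covariance of $f_n(u)/\Phi(u)$
with $\Xi$ is minus the squared inner product of $g_j$ with
$(a,s)\mapsto k_{a,u}(n-s)$. Its sum over $n$ and $j$ is
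$-\Sigma\int_E\int k_{a,u}(t)^2dt\,\pi(da)$.

Take real parts, subtract the same expressions at $u^\circ$, and let
$\epsilon\to0$. The drift does not contribute to $D_\kappa$, so we obtain
$\mathcal L(D_{1_E\pi})=0$ for every $E$. Therefore $\mathcal L(D_\kappa)=0$
for all $\kappa\in\M$ with $\kappa\ll\pi$. The measure $\kappa=\dot\pi v$ is
of this kind: if $\pi(E)=0$, then
$0\le\pi_{\vartheta_0+tv}(E)=t\kappa(E)+o(t)$ for both signs of $t$. But
\eqref{cross} gives $\mathcal L(D_\kappa)=|v|^2>0$, a contradiction.
\end{proof}

\subsection{Identifiability}\label{sec:id}

By continuity, $T\kappa=0$ in $\LL$ means that $T\kappa$ vanishes everywhere.
We begin with cases (I) and (S). For a measure $Q$ on $(0,\infty)^2$ with
$\iint(1\wedge xk_a(t))\,dt\,Q(dx,da)<\infty$, put
\[
D^Q(u)=\iint\big(e^{-xk_{a,u}(t)}-e^{-xk_{a,u^\circ}(t)}\big)\,dt\,Q(dx,da),
\]
and extend this linearly to differences of such measures. Because
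$\int k_{a,u}\,dt=\int k_{a,u^\circ}\,dt$, the drift cancels and
$D_\kappa=D^{\nu\otimes\kappa}$.

\begin{lemma}\label{lem:inj}
In cases (I) and (S), if $D^{Q_1}(sp)=D^{Q_2}(sp)$ for all $s\le1$ and
$p\in P$, then $Q_1=Q_2$.
\end{lemma}

\begin{proof}
Let $M_j$ and $M_j^\circ$ be the images of $Q_j\otimes dt$ under
$v=x(k_a(t),\dots,k_a(t+m))$ and $v=xk_a(t)(1,\dots,1)$, with the origin
removed. The L\'evy measures $M_1+M_2^\circ$ and $M_2+M_1^\circ$ have the same
Laplace exponent on an open set. By analyticity and uniqueness of the
L\'evy--Khintchine representation, they are equal. Thus $M_1=M_2$ on
\[
E=\{v:\ v_0>v_1>0,\ v_0v_2=v_1^2\},
\]
since $M_j^\circ(E)=0$.

The preimage of $E$ is $\{t\ge1\}$. Indeed, $v_0=0$ for $t\le0$. For $t>0$ we
have $v_2=\theta v_1$, so $v\in E$ if and only if $v_1=\theta v_0$. This holds
for $t\ge1$. For $0<t<1$ it reads $\theta^t(1-\theta)=\theta(1-\theta^t)$,
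which is false.

On $E$ we can read off $a=\log(v_0/v_1)$ and $z=v_0/k_a(1)=xe^{-a(t-1)}$. For
a compact interval $A\subset(0,\infty)$, the image under $z$ of the
restriction of $Q_j\otimes dt$ to $\{t\ge1,\ a\in A\}$ has density
\[
z^{-1}\int_{(z,\infty)\times A}a^{-1}Q_j(dx,da).
\]
These densities are finite and right continuous, so they agree for all $z>0$.
Hence $Q_1=Q_2$.
\end{proof}

\begin{proposition}[Integrated supOU process and SV model]\label{prop:idI}
In cases (I) and (S), let $\nu\ne0$. If $\kappa\in\M$ and $T\kappa=0$, then
$\kappa$ is a multiple of $\pi$.
\end{proposition}

\begin{proof}
Fix $q\in P$. Let $\nu_1$ and $\nu_2$ be the images of
$\nu\otimes H_{\kappa,q}$ and $\nu\otimes H_{\pi,q}$ under $(x,r)\mapsto xr$,
restricted to $(0,\infty)$. Each is a difference of two measures whose
integrals of $1\wedge xy$ are at most $C\omega(y)$. By commutativity,
\[
0=(T\kappa)(s,p,q)=D^{\nu_1\otimes\pi}(sp)-D^{\nu_2\otimes\kappa}(sp).
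\]
Moving the negative parts to the other side and applying Lemma~\ref{lem:inj}
gives $\nu_1\otimes\pi=\nu_2\otimes\kappa$. This proves the claim if
$\nu_2\ne0$ for some $q$. Otherwise $D(sq)=\int(e^{-sx}-1)\,\nu_2(dx)=0$ for
all $s$ and $q$, and Lemma~\ref{lem:inj} gives $\nu\otimes\pi=0$, which is
excluded.
\end{proof}

Case (O) needs a different argument, since a characteristic function is not
determined by its values on a bounded set.

\begin{proposition}[SupOU process with jumps]\label{prop:idO}
In case (O), let $\nu\ne0$. If $\kappa\in\M$ and $T\kappa=0$, then $\kappa$ is
a multiple of $\pi$.
\end{proposition}

\begin{proof}
Let $\dd=y\frac{d}{dy}$. Consider even functions $g$ with $g(0)=0$ which are
smooth away from $0$ and satisfy $\dd^jg(0+)=0$ for all $j\ge0$. The operators
$\HH_{\kappa,p}$ preserve this class and commute with $\dd$. Put
$\Delta_\kappa[g](yp)=(\HH_{\kappa,p}\dd g)(y)$. For
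$u=(y-z_1-z_2,z_1,z_2,0,\dots,0)$ with $|z_1|+|z_2|\le y$, and with
$w=z_1+\theta z_2$, integration over $t$ in \eqref{H} gives
\begin{equation}\label{Delta}
\begin{split}
\Delta_\kappa[g](u)=\int\big\{&g(y-z_1-z_2+\theta w)-g(y)\\
&+g(w)-g(\theta w)+g(z_2)-g(\theta z_2)\big\}a^{-1}\kappa(da).
\end{split}
\end{equation}
The first argument of $g$ lies in $(0,2y]$ and the others in $[-y,y]$. Let
$\tau_j(\kappa)=\int(1-\theta)^ja^{-1}\kappa(da)$. We note three consequences
of \eqref{Delta}, valid for all $\kappa\in\M$.
\begin{itemize}
\item[(i)] Set $z_2=0$, differentiate once in $y$ and then $j\ge1$ times in
$z_1$ at $z_1=0$. The result is $(-1)^j\tau_j(\kappa)g^{(j+1)}(y)$.
\item[(ii)] If $j$ is odd and $\Delta_\kappa[\,|\cdot|^j]=0$ for $y\le1/2$,
then $\kappa=0$. To see this, take $y=1/2$, $z_1=x/8$ and $z_2=-1/8$. Then
$\int|x-\theta|^j(1-\theta^j)a^{-1}\kappa(da)$ is a polynomial of degree at
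most $j$ in $x\in(-1,2)$. Its distributional derivative of order $j+1$ is
$2\,j!$ times the image of $(1-\theta^j)a^{-1}\kappa$ under $a\mapsto\theta$,
which must therefore vanish.
\item[(iii)] If $\Delta_\pi[g]=0$ for $y\le1$, then $g=0$ on $[-1,1]$. Indeed,
$g=c|\cdot|$ there by (i) and $\tau_1(\pi)>0$, and $c=0$ by (ii).
\end{itemize}

Suppose now that $T\kappa=0$ and $\kappa$ is not a multiple of $\pi$.
Subtracting a multiple of $\pi$, we may assume $\tau_1(\kappa)=0$. By the
Weierstrass theorem, $\tau_n(\kappa)\ne0$ for some $n\ge2$. Let $\beta$ be a
smooth probability density with compact support in $(0,1)$. The function
$R(y)=\int\re K(yr)\beta(r)\,dr$ belongs to the class above. Fix $q\in P$ and
put $g_1=\HH_{\kappa,q}R$ and $g_2=\HH_{\pi,q}R$. Smoothing the equation
$T\kappa=0$ with $\beta$ gives
\[
\Delta_\pi[g_1]=\Delta_\kappa[g_2]\qquad\text{for }y\le1 .
\]
By (i) with $j=1$, $g_1=c|\cdot|$ on $[-1,1]$. By (i) with $j=n$,
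$g_2=\sum_{j=1}^nc_j|\cdot|^j$ on $[-1,1]$. Comparing terms of the same
homogeneity in $u$, for $y\le1/2$, we find
\[
\Delta_{c\pi-c_1\kappa}[\,|\cdot|\,]=0,\qquad
c_j\Delta_\kappa[\,|\cdot|^j]=0\quad(j\ge2).
\]
By (ii), $c\pi=c_1\kappa$, so $c_1=0$, and $c_j=0$ for all odd $j\ge3$. Thus
$g_2$ is annihilated on $(0,1)$ by $\mathcal D=\prod_{j=1}^n(\dd-2j)$.

This holds for every $q$, so $\Delta_\pi[\mathcal DR]=0$ for $y\le1$. By
(iii), $\mathcal DR=0$ on $(0,1)$. Hence $R$ is a linear combination of
$y^2,y^4,\dots,y^{2n}$ on $[-1,1]$. Letting $\beta$ concentrate at $1$, we see
that the same is true of $\re K$, and thus of $\re\varphi$. The symmetrization
of $L_1$ has characteristic function $\exp(2\re\varphi)$. It therefore has all
moments, and its cumulant $2\int x^{2n+2}\nu(dx)$ of order $2n+2$ is zero.
This contradicts $\nu\ne0$.
\end{proof}

With $m=2$, the two propositions show that the law of three consecutive
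observations determines $\pi$ whenever $\nu\ne0$. By \eqref{psi} and
Lemma~\ref{lem:inj}, it then determines $(\gamma,\Sigma,\nu)$ as well. The
Gaussian case rests on the classical sign change argument for Chebyshev
systems \citep{KS66}.

\begin{proposition}[Gaussian supOU process]\label{prop:idG}
In case (O), let $\nu=0$, $\Sigma>0$, $m\ge3$, and let $\pi$ be a Gamma law.
Let $\kappa\in\M\setminus\{0\}$ satisfy $T\kappa=0$. Then $\kappa$ is not
concentrated at one point. If $d\kappa/d\pi$ has the form
$c_0a^{c_1}e^{c_2a}$ or $c_0+c_1\log a+c_2a$, then $\kappa$ is a multiple of
$\pi$.
\end{proposition}

\begin{proof}
Let $p_0=p_j=1/2$ for some $j\in\{1,2,3\}$. Then $\HH_{\kappa,p}$ multiplies
the function $y^2$ by $-\frac14\int(1-\theta^j)a^{-1}\kappa(da)$. With
$\lambda=\tau_1(\kappa)/\tau_1(\pi)$, the equation $T\kappa=0$ therefore
implies that the measure $(1-\theta)a^{-1}(\kappa-\lambda\pi)$ annihilates
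$1$, $\theta$ and $\theta^2$.

If $\kappa$ is concentrated at $a_0$, then $\lambda\ne0$, and testing with
$(\theta-e^{-a_0})^2$ gives a contradiction. For the two stated forms,
$d\kappa/d\pi-\lambda$ either vanishes identically or has at most two zeros.
In the latter case, a polynomial in $\theta$ of degree at most two with the
same sign changes gives a contradiction.
\end{proof}

\subsection{Fluctuations of the sample moments}\label{sec:fl}

In this section only \eqref{exist} is assumed. Since $\Phi$ is continuous and
has no zeros, the random functions
\begin{equation}\label{F}
F_n(u)=\frac{f_n(u)}{\Phi(u)}-\frac{f_n(u^\circ)}{\Phi(u^\circ)},
\qquad u\in U,
\end{equation}
are uniformly bounded, and they have mean zero. The next lemma is the reason
why no condition on the memory is needed.

\begin{lemma}\label{lem:cov}
There is a summable sequence $(\rho_n)_{n\ge0}$ such that
\[
\Big|\int_0^1\E\big[F_0(su)\overline{F_n(su)}\big]\,ds\Big|\le\rho_n
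\qquad\text{for all }u\in U.
\]
The same sequence works for all models obtained by restricting $\pi$ to
$[1/M,\infty)$ and $\nu$ to $[-M,M]$, $M\ge1$.
\end{lemma}

\begin{proof}
The bounds below use only \eqref{modulus} and integrals of nonnegative
functions against $\pi$, so they are uniform in $M$. We may assume $n\ge2m$
and $u=rp$ with $r>0$. Put $\beta_n=\int\omega(\theta^{n-m-1})\,\pi(da)$. Then
\[
\sum_{n\ge m+2}\beta_n\le\int a^{-1}\pi(da)\int_0^1\omega(z)\frac{dz}z<\infty .
\]

\emph{Step 1: a formula for the covariance.} Let $\eta=-1$ in case (O) and
$\eta=1$ otherwise. The two windows of observations are disjoint. Hence, for
$u',u''\in U$,
\[
\frac{\E[f_0(u')\overline{f_n(u'')}]}{\Phi(u')\overline{\Phi(u'')}}
=\exp\iint\big\{\varphi(y+\eta z)-\varphi(y)-\varphi(\eta z)\big\}
\,dt\,\pi(da),
\]
where $y=k_{a,u'}(t)$ and $z=k_{a,u''}(t+n)$. The integrand vanishes for
$t<-m$. By \eqref{modulus}, the range $-m\le t\le1$ contributes $O(\beta_n)$.
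For the range $t\ge1$, put $\sigma=rk_a(1)$, take $b$ from \eqref{b}, and
define for $j,l\in\{0,1\}$
\begin{align*}
G(y,z)&=K(y+\eta z)-K(y)-K(\eta z),\\
c_{jl}(s)&=\int G(s\sigma b^j,s\sigma b^l\theta^n)\,a^{-1}\pi(da).
\end{align*}
The $c_{jl}$ are uniformly bounded, and so
\[
\E\big[F_0(su)\overline{F_n(su)}\big]
=\sum_{j,l}(-1)^{j+l}e^{c_{jl}(s)}+O(\beta_n).
\]

\emph{Step 2: first differences.} Let $\mathcal R_a$ be the rectangle with
corners $(\sigma b^j,\sigma b^l\theta^n)$. By \eqref{b}, its sides have length
at most $am$ in logarithmic coordinates. On $\mathcal R_a$,
\begin{equation}\label{rect}
y\le6,\qquad z\le6\theta^n,\qquad\log(y/z)\ge a(n-m)\ge an/2,
\end{equation}
and the same holds on $s\mathcal R_a$ for $0<s\le1$. We have
\begin{align*}
y\,\partial_yG&=\varphi(y+\eta z)-\varphi(y)
-\frac{\eta z}{y+\eta z}\varphi(y+\eta z),\\
z\,\partial_zG&=\frac{\eta z}{y+\eta z}\varphi(y+\eta z)-\varphi(\eta z).
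\end{align*}
Since $z/(y-z)\le2/(an)$, both are bounded by
$C(\omega(\theta^n)+1/(an))$ in absolute value. Multiply by $am$ and integrate
against $a^{-1}\pi(da)$. This shows that any two of the $c_{jl}(s)$ differ by
$O(\beta_n+1/n)$. With $W=e^{c_{00}}$, Taylor's formula gives
\begin{equation}\label{taylor}
\E\big[F_0(su)\overline{F_n(su)}\big]
=W(s)\sum_{j,l}(-1)^{j+l}c_{jl}(s)+O(\beta_n+n^{-2}).
\end{equation}

\emph{Step 3: the second difference.} The function $K$ need not be twice
differentiable, but averaging over $s$ supplies a second derivative. Since
$s\,\partial_sK(sx)=\varphi(sx)$, both $W$ and $(sW(s))'$ are uniformly
bounded. For $0<x\le12$, put $\tilde K(x)=\int_0^1W(s)K(sx)\,ds$. Integration
by parts gives
\[
x\tilde K'(x)=\int_0^1W(s)\varphi(sx)\,ds
=W(1)K(x)-\int_0^1(sW(s))'K(sx)\,ds .
\]
The right hand side is bounded, and it remains bounded after applying
$x\frac d{dx}$. Hence $|\tilde K''(x)|\le Cx^{-2}$.

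The terms $K(y)$ and $K(\eta z)$ cancel in the alternating sum. The integral
over $s$ of the first term in \eqref{taylor} is therefore bounded in absolute
value by
\[
\int\iint_{\mathcal R_a}|\tilde K''(y+\eta z)|\,dy\,dz\,\frac{\pi(da)}a
\le C\int\iint_{\mathcal R_a}\frac{yz}{(y-z)^2}\frac{dy}y\frac{dz}z\,
\frac{\pi(da)}a .
\]
By \eqref{rect}, $yz/(y-z)^2\le(\log(y/z))^{-2}\le4/(an)^2$. The inner double
integral is thus at most $4m^2/n^2$, and we can take
$\rho_n=C(\beta_n+n^{-2})$ for $n\ge2m$.
\end{proof}

\begin{proposition}\label{prop:fl}
Let $\xi_n=T[\re F_n]\pi\in\LL$.
\begin{itemize}
\item[a)] Almost surely, $\Phi_N\to\Phi$ locally uniformly and
$\sup_U|D_N-D|\to0$.
\item[b)] Almost surely, $\|T_N\pi\|=o(N^{-2/5})$.
\item[c)] $\sqrt N\,T_N\pi=N^{-1/2}\sum_{n=1}^N\xi_n+o_P(1)$. For every $J$,
the sums $N^{-1/2}\sum\xi_n$ over $J$ consecutive blocks of length $N$
converge jointly in law to i.i.d.\ centred Gaussian elements of $\LL$. The
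variances of their continuous linear functionals converge to those of the
limit.
\end{itemize}
\end{proposition}

\begin{proof}
a) By ergodicity, the empirical law of $m+1$ consecutive observations
converges weakly almost surely. For $u$ in a compact set, the functions
defining $f_n(u)$ are uniformly bounded and uniformly Lipschitz in the
observations. This gives the first claim, and the second follows because
$\Phi$ has no zeros.

b) Let $S_N=\sum_{n\le N}F_n$. The ratio $\Phi_N/\Phi$ tends to $1$ uniformly
on $U$, and its values at $u$ and $u^\circ$ differ by $S_N(u)/N$. Integrating
$1/z$ along the segment between these values gives, for large $N$,
\begin{equation}\label{lin}
|D_N-D-\re S_N/N|\le\delta_N|S_N|/N\quad\text{on }U,
\qquad\delta_N\to0\text{ a.s.}
\end{equation}
Let $H^+_{\pi,q}$ be defined by \eqref{H} with a plus sign between the inner
integrals. Let $\zeta$ be the image of $H^+_{\pi,q}(dr)\,dp\,dq$ under
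$(r,p,q)\mapsto rp$, a finite measure on $U$. By the Cauchy--Schwarz
inequality,
\begin{equation}\label{TH}
\|T[h]\pi\|^2\le C\|h\|_{\mathcal H}^2,\qquad
\|h\|_{\mathcal H}^2:=\int_U\int_0^1|h(su)|^2ds\,\zeta(du).
\end{equation}
We regard the corresponding complex $L^2$ space $\mathcal H$ as a real Hilbert
space. By Lemma~\ref{lem:cov}, $\E\|S_N\|_{\mathcal H}^2\le CN$. Splitting
$\{1,\dots,N\}$ into dyadic blocks yields
\[
\E\max_{N\le2^j}\|S_N\|_{\mathcal H}^2\le C(j+1)^22^j .
\]
By the Borel--Cantelli lemma, $\|S_N\|_{\mathcal H}=o(N^{3/5})$ almost surely.
Since $T_N\pi=T[D_N-D]\pi$, the bounds \eqref{lin} and \eqref{TH} prove b) and
the first assertion of c).

c) By \eqref{TH}, it suffices to prove the remaining assertions for $(F_n)$ in
$\mathcal H$. They are classical for bounded, centred, stationary and finitely
dependent sequences in a finite-dimensional space \citep{HR48}. They are
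preserved under approximation in the seminorm
\[
[F]=\limsup_N\Big(N^{-1}\E\Big\|\sum_{n\le N}F_n\Big\|_{\mathcal H}^2
\Big)^{1/2},
\]
because the bounded Lipschitz metric is complete and weak limits of centred
Gaussian laws are centred Gaussian. By projection, they thus hold for such
sequences in $\mathcal H$. We approximate $F$ by these in two steps.

First, let $\Lambda^M$ be the restriction of $\Lambda$ to $a\ge1/M$, with the
jumps of size $|x|>M$ removed. It is independent of $\Lambda-\Lambda^M$. Let
$Z^M$ and $F^M$ be the objects of the truncated model. In case (S), realize
the returns as
\[
Y_n=\sqrt{V_n^M}\,\varepsilon_n+\sqrt{V_n-V_n^M}\,\varepsilon_n'
\]
with a second independent standard normal sequence $\varepsilon'$, which does
not change their law. Then $F_n^M=\E[F_n\mid\Lambda^M,\varepsilon]$ in all
cases; in case (S) this uses $\E\cos(x+c\varepsilon_n')=e^{-c^2/2}\cos x$. By
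orthogonality and Lemma~\ref{lem:cov},
\[
[F-F^M]^2=\sum_{n\in\mathbb Z}\Big(\E\langle F_0,F_n\rangle_{\mathcal H}
-\E\langle F_0^M,F_n^M\rangle_{\mathcal H}\Big).
\]
Each term tends to $0$ as $M\to\infty$, because $Z_n^M\to Z_n$ in probability.
The terms are dominated by $C\rho_{|n|}$, so $[F-F^M]\to0$.

Second, fix $M$. Let $F_n^{M,R}$ be the conditional expectation of $F_n^M$
given $\varepsilon_n,\dots,\varepsilon_{n+m}$ and the restriction of
$\Lambda^M$ to the times $(n-R,n+m]$. This sequence is $(R+m)$-dependent. The
contribution of the times before $n-R$ to $Z^M_{n+j}$ has variance at most
$C_Me^{-2R/M}$. Moreover, $F_n^M$ is a Lipschitz function of
$(Z_n^M,\dots,Z_{n+m}^M)$. In case (S) the Lipschitz constant is
$C\sum_j\varepsilon_{n+j}^2$, since
$|\partial_v\cos(\sqrt{2yv}\,\varepsilon)|\le y\varepsilon^2$. Hence
$\E\|F_0^M-F_0^{M,R}\|_{\mathcal H}^2\le C_Me^{-2R/M}$. Summing the finitely
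dependent differences $F^{M,j+1}-F^{M,j}$ over $j\ge R$, we obtain
\[
[F^M-F^{M,R}]\le C_M\sum_{j\ge R}(j+m+1)^{1/2}e^{-j/M}\to0
\qquad(R\to\infty).\qedhere
\]
\end{proof}

\section{Illustrative examples}

\subsection{A Gamma distributed mean reversion parameter}

Let $\pi$ be the Gamma law with shape $\alpha_\pi>1$ and scale $-B>0$, as in
\citet{STW}. Under finite variance, long memory corresponds to
$\alpha_\pi<2$. This family is regular at every point. Indeed, it is
differentiable in $\|\cdot\|_*$ by dominated convergence, and its partial
derivatives have $\pi$-densities which are nonconstant affine functions of
$\log a$ and of $a$. The block $t$-statistic of \citet{IM10} then gives
confidence intervals and a test for long memory without an estimate of
$\Omega$.

\begin{corollary}
In each of the three models, let $L$ be nondeterministic with a logarithmic
moment. Take $m\ge2$, and $m\ge3$ if $L$ is Gaussian. Minimize \eqref{crit}
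over all $(\alpha_\pi,B)\in(1,\infty)\times(-\infty,0)$. Then
$(\hat\alpha_\pi,\hat B)$ is strongly consistent and asymptotically normal at
rate $\sqrt N$.

If $\bar\alpha$ and $\hat s^2$ are the sample mean and sample variance of the
estimates of $\alpha_\pi$ from $J\ge2$ consecutive blocks of length $N$, then
$\sqrt J(\bar\alpha-\alpha_\pi)/\hat s$ converges in law, as $N\to\infty$, to
Student's $t$ distribution with $J-1$ degrees of freedom.
\end{corollary}

\begin{proof}
The first part is Theorem~\ref{th:clt}. By stationarity, \eqref{expansion}
holds in each block. By Proposition~\ref{prop:fl} c), the block estimates are
asymptotically i.i.d.\ normal, and their limiting variance is positive.
\end{proof}

If $\mu=\E L_1$ and $\sigma^2=\var(L_1)$ are finite, they are recovered from
\[
\E Z_1=\mu\int a^{-1}\pi(da),\qquad
\var(Z_1)=\sigma^2\iint k_a(t)^2dt\,\pi(da),
\]
where $\E Y_1^2=\E Z_1$ and $\E Y_1^4=3\E Z_1^2$ in case (S). Inserting sample
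moments and $\hat\pi_N$ gives strongly consistent estimators, by
Theorem~\ref{th:cons} a). So all four parameters of \citet{STW} are covered.

The sign change argument also confirms their conjecture that finitely many
lags of the polynomial moments identify the parameters in cases (I) and (S).
Two lags suffice if $\sigma^2>0$. By their moment formulae, $\var(V_1)$,
$2\cov(V_1,V_2)$ and $2\cov(V_1,V_3)$ are the integrals of
\[
g(\theta)=\frac{a-1+\theta}{(1-\theta)^2}
=\sum_{j\ge0}\frac{(1-\theta)^j}{j+2},\qquad1,\qquad\theta
\]
against $\sigma^2a^{-3}(1-\theta)^2\pi(da)$. A nonzero difference of two such
measures has a density with at most two sign changes. As $g$ is strictly
convex, some linear combination of $1,\theta,g$ has exactly these sign
changes, so the three integrals cannot all agree. They therefore determine
$(\sigma^2,\alpha_\pi,B)$, and $\E V_1$ determines $\mu$.

\subsection{Very heavy tails and very long memory}

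The theorems apply to stable L\'evy processes of any index in case (O), and to
stable subordinators in cases (I) and (S). They also apply to
$\nu(dx)=x^{-1}(\log x)^{-3}1_{\{x>e\}}dx$, for which the observations have no
moment of any positive order. Theorem~\ref{th:clt} covers Beta distributions
for $\pi$ with first parameter greater than $1$. Theorem~\ref{th:cons} covers
discrete $\pi$, and also a density proportional to $(\log a)^{-2}$ on
$(0,1/2)$. For the latter, the autocorrelation function, if it exists, decays
only logarithmically.

\section{Conclusion}

The conditions under which the three supOU models exist also suffice for
estimating them. With jumps, the whole generating quadruple is estimated
consistently from windows of three observations. Regular parameters of the
mean reversion distribution are estimated at rate $\sqrt N$, with a
nondegenerate normal limit.

We have not addressed the optimal weighting of the moment conditions, rates
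for the nonparametric estimators, or finite sample behaviour. The SV model with
leverage also remains to be treated, since the elimination of $L$ in
\eqref{cross} does not carry over to it directly.

\end{document}
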